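# Every Invariant Graph Network Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Wang (2022) proved that a subclass of Invariant Graph Networks (IGNs), called IGN-small, converges on graphs sampled from a Lipschitz graphon once the edge probabilities have been estimated. Their theorem has no rate, and they left general IGNs open. We prove convergence for all $k$-IGNs and all measurable graphons. The error is at most a constant times the estimation error plus $O(n^{-1/2})$, and both terms are necessary.

We then show that on the raw 0-1 adjacency matrix every IGN converges, again at the optimal rate $n^{-1/2}$, to a second explicit limit. Lastly, we drop the sampling model. For large simple graphs at cut distance $\delta$, the outputs of a 2-IGN differ by at most a power of $\delta$. For $k\ge3$ the worst-case difference is $(\log 1/\delta)^{-1+o(1)}$, and we prove both the upper and the lower bound.

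## 1 Introduction

Graph neural networks (GNNs) are often trained on graphs of one size and used on graphs of another. This is justified when their outputs settle down as the graph grows. The question is well understood for spectral and message passing GNNs (Ruiz et al., 2020; Keriven et al., 2020; Levie, 2023). Less is known for the more expressive Invariant Graph Network (Maron et al., 2019), which processes tensors of order up to $k$.

Cai and Wang (2022) defined a continuous IGN (cIGN) on graphons and showed that an IGN fed a sampled 0-1 matrix need not converge to it. Their main theorem (Theorem 4) restores convergence in probability after edge probability estimation. It requires a Lipschitz graphon and signal, and a network in *IGN-small*, meaning one that commutes exactly with grid sampling on step graphons. This excludes typical networks that write on a diagonal and later average over it. We ask whether these restrictions are needed, and how fast the convergence is.

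**Contributions.** Our results cover the full IGN basis, any order and depth, and any normalized Lipschitz activation.

- We remove the IGN-small restriction and all smoothness assumptions, and obtain an explicit error bound (Theorem 2). A polynomial-time estimator then makes every IGN converge on every measurable loopless graphon. For Lipschitz graphons the rate $\sqrt{\log n/n}$ is attainable, which is optimal up to the logarithm (Corollary 1).
- We identify the limit when no estimation is performed, and prove convergence to it at rate $n^{-1/2}$, uniformly over all graphons (Theorem 3).
- For arbitrary sequences of simple graphs, we determine the worst-case modulus of continuity of $k$-IGNs, $k\ge 3$, in cut distance, up to $\log\log$ factors. It is logarithmic, whereas 2-IGNs are Hölder (Theorems 4 and 5).

## 2 Related Work

The closest work after Cai and Wang is that of Herbst and Jegelka (2025). They keep only the basis elements that neither read nor write diagonals, and show that this subclass of IGN-small retains $k$-WL expressivity. They also show that it is transferable between sampled simple graphs, although it is discontinuous in cut distance on weighted graphons. For that subclass, the qualitative content of Theorems 3 and 5 should be credited to them. Our additions are the full basis, the optimal rate, and the modulus with its lower bound.

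Levin et al. (2025) obtain transferability by modifying the IGN architecture. Levin and Chandrasekaran (2026) prove $n^{-1/2}$ sampling rates for polynomial models and for transformers. For IGNs, Keriven and Viegas (2026) record the rate $n^{-1/4}$, derived from Cai and Wang for weighted edges and a restricted class. Levie (2023) shows that a class of message passing networks is Lipschitz in cut distance.

Several of our tools are borrowed. Viewing a network as a term follows Geerts and Reutter (2022). Layerwise concentration around the limit is standard for message passing (Keriven et al., 2020; Cordonnier et al., 2023). Definition 2 is a graphon version of the aggregate elimination that Adam-Day et al. (2024) use on Erdős–Rényi graphs and block models. Lemma 1 is inspired by multilevel estimation of nested expectations (Blanchet et al., 2025; Sun et al., 2026). Theorem 4 adapts the pattern matrix method of Sherstov (2011).

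## 3 Preliminaries

### 3.1 Notations

**Graphons.** A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$, defined at every point. It is *loopless* if $W(u,u)=0$ for all $u$. A signal is a Borel function $X:[0,1]\to\mathbb R^d$.

**Sampling.** Let $u_1,\dots,u_n$ and $\xi_{ij}=\xi_{ji}$ ($i<j$) be independent and uniform on $[0,1]$. Put
$$W_{n\times n}(i,j)=W(u_i,u_j),\qquad x_i=X(u_i),\qquad A_n(i,j)=\mathbb 1[\xi_{ij}<W(u_i,u_j)]\quad(i\ne j),$$
and $A_n(i,i)=0$. For a tuple $\mathbf i=(i_1,\dots,i_p)$, we write $I$ for its set of entries and $u_{\mathbf i}=(u_{i_1},\dots,u_{i_p})$.

**Norms.** For a $p$-tensor $F:[n]^p\to\mathbb R$, let $\|F\|$ be the root mean square of its entries. For $\pi:[p]\to[r]$, let $F^\pi(i_1,\dots,i_r)=F(i_{\pi(1)},\dots,i_{\pi(p)})$. Define
$$\|F\|_{\rm pn}=\max_{r,\pi}\|F^\pi\|.$$
This is the largest component of the partition-norm of Cai and Wang. For a matrix it is the larger of $\|F\|$ and the root mean square of the diagonal. Their error measure is $\mathrm{RMSE}_U(f,F)=\|(f(u_{\mathbf i})-F(\mathbf i))_{\mathbf i}\|$. We write $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable.

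### 3.2 Invariant Graph Network

A $k$-IGN is a map $\Phi=L^{(T)}\circ\sigma\circ\cdots\circ\sigma\circ L^{(1)}$ whose tensors have order at most $k$. Its input is $[Y,\mathrm{Diag}(x)]$ for an $n\times n$ matrix $Y$. We count the readout as a layer and consider one output channel, of order $m\ge0$.

Each output channel of a layer is a sum of terms $c\,T_\gamma F$. Here $F$ is an input channel or the constant $1$, and $T_\gamma$ is an element of the normalized basis of Maron et al. The description in Cai and Wang (2022, Section 4.3) factors $T_\gamma$ into three kinds of operations:

- *reindexing*, $F\mapsto F^\pi$;
- *averaging*, $(\operatorname{avg}F)(\mathbf i)=\frac1n\sum_jF(\mathbf i,j)$;
- *masking*, $F(\mathbf i)\mapsto\mathbb 1[i_a=i_b]F(\mathbf i)$.

Specifically, $T_\gamma$ is one reindexing, at most $k$ averagings, another reindexing, and some maskings. No intermediate order exceeds $k$.

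**Definition 1 (expressions and cIGN).** An *expression* is built from the atoms $1$, $Y$ and the channels of $x$ by these three operations, linear combinations and $\sigma$, with all orders at most $k$. Its value on a finite input is $F_d$. Its continuous value $F_c$ is obtained by replacing $[n],Y,x$ and averages by $[0,1],W,X$ and integrals.

Every IGN is an expression, and $\Phi_c$ is the cIGN of Cai and Wang. We assume the following throughout.

**AS1.** The activation $\sigma$ is 1-Lipschitz and $\sigma(0)=0$.

**AS2.** In each output channel of each layer, $\sum|c|\le B$, where $B\ge1$.

**AS3.** Each channel of the signal takes values in $[-1,1]$.

Every fixed network satisfies AS2 for some $B$, and every bounded signal satisfies AS3 after rescaling. We set
$$\kappa=4k^{3/2}\,T\,B^T.$$

## 4 Stability of IGN in Partition-norm

We need the stability result of Cai and Wang (2022, Theorem 1 and Proposition 2) with an explicit constant. Appendix A gives a short proof.

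**Proposition 1.** For all real matrices $Y,Y'$,
$$\|\Phi_d(Y,x)-\Phi_d(Y',x)\|_{\rm pn}\le B^T\|Y-Y'\|_{\rm pn}.$$

## 5 Convergence of IGN in the Edge Weight Model

We first give the network the exact edge weights.

**Theorem 1.** For every $k$-IGN, every $(W,X)$, every $q\ge2$ and every $\mathbf i\in[n]^m$,
$$\big\|\Phi_d(W_{n\times n},x)(\mathbf i)-\Phi_c(W,X)(u_{\mathbf i})\big\|_{L^q}\le\kappa\sqrt{q/n}.$$
The $L^q$ norm of $\mathrm{RMSE}_U(\Phi_c(W,X),\Phi_d(W_{n\times n},x))$ obeys the same bound.

The earlier proof passes through a step graphon, and that step is what requires Lipschitz continuity and IGN-small. We compare the two networks directly at the sample points. There, reindexing and masking are exact, and each averaging is a Monte Carlo estimate of an integral. See Appendix B.

The rate is optimal. For $W(u,v)=(u+v)/2$, the mean entry of $W_{n\times n}$ has variance $1/(12n)$.

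## 6 Convergence of IGN in the Edge Probability Discrete Model

### 6.1 Convergence after Edge Probability Estimation

Now only $A_n$ and $x$ are observed, and the network receives an estimate $\widehat W$ of $W_{n\times n}$.

**Theorem 2 (convergence of all IGNs).** Let $\Phi$ be any $k$-IGN, $(W,X)$ any graphon and signal, and $\widehat W$ any random matrix. Put $\mathcal E_n=\mathrm{RMSE}_U(\Phi_c(W,X),\Phi_d(\widehat W,x))$. For every $q\ge2$, with probability at least $1-e^{-q}$,
$$\mathcal E_n\le B^T\|\widehat W-W_{n\times n}\|_{\rm pn}+e\,\kappa\sqrt{q/n}.$$
Moreover, $\mathbb E\,\mathcal E_n\le B^T\,\mathbb E\|\widehat W-W_{n\times n}\|_{\rm pn}+\kappa\sqrt{2/n}$.

**Remark 1.** The identity network and the network that extracts the diagonal show that both components of the partition-norm are needed. The hypothesis stated by Cai and Wang controls only $\|\widehat W-W_{n\times n}\|$, and their proof identifies this with the partition-norm. Part (a) below supplies the missing diagonal estimate.

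The graph $A_n$ does not depend on the diagonal of $W$. Without continuity, a convention such as looplessness is therefore unavoidable.

**Corollary 1.** The following hold for every $k$-IGN.

(a) Let $W$ be continuous and $\|\widehat W-W_{n\times n}\|\to0$ in probability. After the diagonal of $\widehat W$ is overwritten by a vector computed from $A_n$ in polynomial time, $\mathcal E_n\to0$ in probability.

(b) Let $W$ be any loopless graphon. Let $\widehat W$ be a best rank-$\lceil n^{1/3}\rceil$ approximation of $A_n$, with its diagonal set to zero. Then $\mathbb E\,\mathcal E_n\to0$.

(c) Let $W$ be loopless and agree off the diagonal with a Lipschitz function. The estimator in (b) gives $\mathbb E\,\mathcal E_n=O(n^{-1/3})$. The least squares estimator of Gao et al. (2015) gives $\mathbb E\,\mathcal E_n=O(\sqrt{\log n/n})$.

Conversely, for the network computing the edge density, every estimator of $\Phi_c(W,X)$ has worst-case expected error at least $1/(48\sqrt n)$ over the graphons in (c) with Lipschitz constant 1.

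The proofs are in Appendix C.

### 6.2 Convergence without Estimation

The cIGN replaces each edge by its mean before applying $\sigma$. The limit on raw graphs instead keeps an edge binary until one of its endpoints is averaged out.

**Definition 2 (Bernoulli IGN).** Let $F$ be an expression of order $p$, let $\mathbf i\in\mathbb N^p$, and let $H$ be a simple graph on $I$. Define a function $F_b[\mathbf i,H]$ of $(u_a)_{a\in I}$ recursively.

- The atoms take the values $1$, $\mathbb 1[i_1i_2\in E(H)]$, and the channels of $X(u_{i_1})$.
- Linear combinations, $\sigma$ and masks act pointwise. Masks compare the entries of $\mathbf i$.
- Reindexing passes to the tuple $(i_{\pi(1)},i_{\pi(2)},\dots)$ and the subgraph induced on it.
- For averaging, choose $j\notin I$. Let $H+S$ be $H$ with a new node $j$ joined to $S\subseteq I$. Then
$$(\operatorname{avg}F)_b[\mathbf i,H]=\int_0^1\sum_{S\subseteq I}w_S\,F_b[(\mathbf i,j),H+S]\,du_j,\tag{1}$$
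$$w_S=\prod_{a\in S}W(u_a,u_j)\prod_{a\in I\setminus S}\big(1-W(u_a,u_j)\big).$$

The definition is invariant under renaming indices, so the choice of $j$ is immaterial. For $m=0$ the result is a number $\Phi_b(W,X)$. For $m=1$ it is a function of one latent position.

**Theorem 3.** For every $k$-IGN, every $(W,X)$, every $q\ge2$ and every $\mathbf i\in[n]^m$,
$$\big\|\Phi_d(A_n,x)(\mathbf i)-\Phi_b[\mathbf i,A_n[I]](u)\big\|_{L^q}\le\kappa\sqrt{q/n},$$
where $A_n[I]$ is the subgraph induced on $I$.

For graph-level outputs, the failure of convergence found by Cai and Wang thus occurs exactly when $\Phi_b\ne\Phi_c$. Their example has $W\equiv p$ and averages $\mathrm{ReLU}(Y-t)$ with $p\le t<1$. There $\Phi_c=0$ and $\Phi_b=p(1-t)$.

## 7 Convergence of IGN in Cut Distance

### 7.1 Setup

We now consider arbitrary simple graphs and graph-level outputs ($m=0$). Let $\|D\|_\square=\sup_{S,S'}|\int_{S\times S'}D|$. Following Lovász (2012) and Levie (2023), put
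$$\delta_\square\big((W,X),(W',X')\big)=\inf_\varphi\big(\|W-W'^{\varphi}\|_\square+\|X-X'^{\varphi}\|_1\big),$$
where $\varphi$ runs over measure-preserving relabelings of $[0,1]$. A graph $G$ on $[n]$ with node features is identified with its step graphon and step signal $(W_G,X_G)$ on $n$ equal cells.

### 7.2 Negative Result

**Theorem 4.** There are a fixed 3-IGN satisfying AS1–AS2 and a constant $c>0$ with the following property. For all small $\delta>0$, there are simple graphs $G^+,G^-$ with the same nodes and features, at cut distance less than $\delta$, such that
$$|\Phi_d(G^+,x)-\Phi_d(G^-,x)|\ge\frac{c}{\log(1/\delta)}.$$
A fixed ReLU 3-IGN has the same property with $c/\log^{3/2}(1/\delta)$ on the right. Both bounds also hold for $\Phi_b$.

So no Hölder estimate in cut distance holds for 3-IGNs, even on large simple graphs and with ReLU.

### 7.3 Convergence of $k$-IGN

**Theorem 5.** For every $k$-IGN there are $C,\delta_0>0$ such that the following hold.

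(a) If $\delta_\square((W,X),(W',X'))<\delta\le\delta_0$, then
$$|\Phi_b(W,X)-\Phi_b(W',X')|\le C\,\frac{(\log\log(1/\delta))^T}{\log(1/\delta)}.$$

(b) If $k=2$, the bound improves to $C\delta^\alpha$, where $\alpha>0$ depends only on the architecture.

(c) Every simple graph $G$ on $n$ nodes satisfies $|\Phi_d(G,x)-\Phi_b(W_G,X_G)|\le2k^2TB^T/n$.

In particular, $\Phi_d(G_n,x_n)\to\Phi_b(W,X)$ along every sequence of simple graphs with growing size that converges to $(W,X)$ in cut distance.

The main step is to approximate each hidden feature within $\varepsilon$ by a function whose pointwise product with a kernel enlarges the cut norm by at most $\exp(\varepsilon^{-1}\operatorname{polylog}(1/\varepsilon))$. Composing polynomial approximations of $\sigma$ would multiply the exponent by $1/\varepsilon$ at every layer. A multilevel expansion reduces this loss to $\log(1/\varepsilon)$. See Appendix D.

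## 8 Conclusion

Every IGN converges on graphs sampled from any graphon. The limit is the cIGN when the edge probabilities are estimated consistently, and the Bernoulli IGN when the raw graph is used. Along general graph sequences convergence persists, but from order 3 on it can be logarithmically slow.

Three gaps remain: the factor $\sqrt{\log n}$ in Corollary 1(c), the $\log\log$ factors in Theorem 5(a), and the exponent of the logarithm for ReLU networks, which we place between $1$ and $3/2$.

## A Missing Proofs from Section 4

**Proof of Proposition 1.** No basic operation increases the partition-norm of a difference. A reindexing of a reindexing is a reindexing. Masks and $\sigma$ do not increase the absolute difference in any entry. For averaging, $(\operatorname{avg}F)^\pi=\operatorname{avg}(F^{\pi'})$, where $\pi'$ extends $\pi:[p]\to[r]$ by $p+1\mapsto r+1$, and Jensen's inequality applies. By AS2, each layer therefore multiplies the largest channel difference by at most $B$. ∎

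## B Missing Proofs from Section 5

**Proof of Theorem 1.** For an expression $F$, put $F_\infty(\mathbf i)=F_c(u_{\mathbf i})$. We use three properties.

**(P1)** $F_\infty=F_d$ on atoms, and $F\mapsto F_\infty$ almost surely commutes with every operation except averaging. For masks this holds because the $u_i$ are almost surely distinct.

**(P2)** Condition on $(u_a)_{a\in I}$ and $(\xi_{ab})_{a,b\in I}$. Then the variables $F_\infty(\mathbf i,j)$, $j\in[n]\setminus I$, are independent with mean $(\operatorname{avg}F)_\infty(\mathbf i)$.

**(P3)** Every expression that is averaged in layer $t$ satisfies $|F_\infty|\le B^{t-1}$. This follows from AS1–AS3 by induction.

Let $\operatorname{err}(F)=\max_{\mathbf i}\|F_d(\mathbf i)-F_\infty(\mathbf i)\|_{L^q}$. The maximum includes tuples with repeated entries. By (P1), $\operatorname{err}$ vanishes on atoms and is not increased by reindexing, masking or $\sigma$. Also $\operatorname{err}(\sum c_sF_s)\le\sum|c_s|\operatorname{err}(F_s)$.

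Now let $G=\operatorname{avg}F$ with $|F_\infty|\le M$. Then
$$G_d(\mathbf i)-G_\infty(\mathbf i)=\frac1n\sum_j(F_d-F_\infty)(\mathbf i,j)+\frac1n\sum_{j\in I}\big(F_\infty(\mathbf i,j)-G_\infty(\mathbf i)\big)+\frac1n\sum_{j\notin I}\big(F_\infty(\mathbf i,j)-G_\infty(\mathbf i)\big).$$
The first term has $L^q$ norm at most $\operatorname{err}(F)$. The second is at most $2M|I|/n\le2M\sqrt{k/n}$. By (P2) and Fact E.1, applied conditionally, the third has $L^q$ norm at most $2M\sqrt{q/n}$. Hence
$$\operatorname{err}(G)\le \operatorname{err}(F)+4M\sqrt{kq/n}.$$

Let $e_t$ be the largest error of a channel after layer $t$. Each basis element averages at most $k$ times, so
$$e_t\le B\big(e_{t-1}+4k^{3/2}B^{t-1}\sqrt{q/n}\big),\qquad e_0=0.$$
Thus $e_T\le\kappa\sqrt{q/n}$. The RMSE bound follows by applying the triangle inequality in $L^{q/2}$ to the mean of the squared entries. ∎

## C Missing Proofs from Section 6

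**Proof of Theorem 2.** By the triangle inequality and Proposition 1,
$$\mathcal E_n\le B^T\|\widehat W-W_{n\times n}\|_{\rm pn}+R,$$
where $R$ is the RMSE in Theorem 1. Markov's inequality gives $\mathbb P(R>e\kappa\sqrt{q/n})\le e^{-q}$. Taking $q=2$ in Theorem 1 gives $\mathbb ER\le\kappa\sqrt{2/n}$. ∎

**Proof of Corollary 1(a).** We adapt the neighbourhoods of Zhang et al. (2017). Define
$$V(u,v)=\int W(u,w)W(w,v)\,dw,\qquad\tau(u,v)=\max_w|V(u,w)-V(v,w)|,$$
$$\hat\tau(i,j)=\frac1n\max_{l\ne i,j}|A_n^2(i,l)-A_n^2(j,l)|.$$
Let $s=\lceil n^{3/4}\rceil$, and let $N_i$ consist of $s$ indices $j$ with the smallest $\hat\tau(i,j)$. The new diagonal entry is $D_i=s^{-2}\sum_{j,l\in N_i}A_n(j,l)$.

With probability tending to 1, the following hold.

1. $|A_n^2(i,l)/n-V(u_i,u_l)|\le n^{-1/3}$ for all $i\ne l$. This is Hoeffding's inequality given $u_i,u_l$, with a union bound.
2. Every subinterval of $[0,1]$ of length $n^{-1/5}$ contains at least $s$ sample points. This is the Dvoretzky–Kiefer–Wolfowitz inequality.
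3. $s^{-2}|\sum_{j,l\in S}(A_n(j,l)-W(u_j,u_l))|\le n^{-1/8}$ for all $S$ of size $s$. By Hoeffding's inequality given all the $u_j$, each of the at most $2^n$ sets fails with probability at most $2e^{-cn^{5/4}}$.

Below, $o(1)$ is uniform in all indices. By items 1 and 2 and the uniform continuity of $V$, we have $\hat\tau(i,j)=\tau(u_i,u_j)+o(1)$. By item 2, at least $s$ indices $j$ have $\tau(u_i,u_j)=o(1)$. Hence so does every $j\in N_i$.

Expanding the square gives $\int(W(u,w)-W(v,w))^2dw\le2\tau(u,v)$. The rows of $W$ are uniformly equicontinuous, so $\sup_w|W(u_i,w)-W(u_j,w)|=o(1)$ for $j\in N_i$. Applying this twice gives $W(u_j,u_l)=W(u_i,u_i)+o(1)$ for $j,l\in N_i$. By item 3, $D_i=W(u_i,u_i)+o(1)$.

Both components of the partition-norm error now tend to zero in probability, and Theorem 2 applies. ∎

**Proof of Corollary 1(b) and (c).** The estimation argument is standard (Chatterjee, 2015; Xu, 2018). Let $P=W_{n\times n}$, $E=A_n-P$ and $r=\lceil n^{1/3}\rceil$. Let $R$ be a best rank-$r$ approximation of $A_n$ in Frobenius norm. Let $W_r$ be $W$ averaged over the cells of the $r\times r$ grid, and let $Q=(W_r(u_i,u_j))_{i,j}$.

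Since $Q$ has rank at most $r$, we have $\|A_n-R\|_F\le\|A_n-Q\|_F$. Therefore
$$\|R-P\|_F^2-\|Q-P\|_F^2\le2\langle E,R-Q\rangle\le2\sqrt{2r}\,\|E\|_{\rm op}\big(\|R-P\|_F+\|Q-P\|_F\big).$$
So $\|R-P\|_F\le\|Q-P\|_F+2\sqrt{2r}\|E\|_{\rm op}$. By Fact E.2,
$$\mathbb E\|R-P\|\le\|W-W_r\|_2+n^{-1/2}+C\sqrt{r/n}.$$
Setting the diagonal to zero makes it exact, so the same bound holds for $\mathbb E\|\widehat W-P\|_{\rm pn}$. We have $\|W-W_r\|_2\to0$ for every $W$, and $\|W-W_r\|_2=O(1/r)$ in the Lipschitz case. Theorem 2 gives (b) and the first rate in (c). Together with Fact E.3, it gives the second.

For the lower bound, take $X=0$ and $\theta\in\{0,1/(2\sqrt n)\}$. Let $\phi_\theta$ be the quantile function of the density $1+\theta(2t-1)$ on $[0,1]$, which is 2-Lipschitz. Off the diagonal put $W_\theta(u,v)=(\phi_\theta(u)+\phi_\theta(v))/2$. Its edge density is $1/2+\theta/6$.

The graph is a fixed randomized function of the $n$ independent variables $\phi_\theta(u_i)$. The Kullback–Leibler divergence between the two graph laws is thus at most $n\theta^2/3=1/12$. By Pinsker's inequality their total variation distance is at most $1/2$. The two expected errors of any estimator therefore sum to at least $\frac12\cdot\frac1{12\sqrt n}$. ∎

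**Proof of Theorem 3.** Repeat Appendix B with input $A_n$ and $F_\infty(\mathbf i)=F_b[\mathbf i,A_n[I]](u)$. Property (P1) holds by definition. Property (P3) holds because $w_S\ge0$ and $\sum_Sw_S=1$.

For (P2), after conditioning, $F_\infty(\mathbf i,j)$ depends only on $u_j$ and $(\xi_{aj})_{a\in I}$. These blocks are independent for distinct $j\notin I$. Given also $u_j$, the neighbourhood of $j$ in $I$ equals $S$ with probability $w_S$. The conditional mean is therefore (1). ∎

## D Missing Proofs from Section 7

### D.1 Proof of Theorem 4

**The graphs.** Let $r=4^h$ with $h\ge1$. There are three classes $P,Q,R$, each with $4^r$ nodes. Both $P$ and $Q$ are copies of $\mathbb Z_4^r$. The class $R$ contains $4^r/(4r)$ copies of each pair $(l,c)\in[r]\times\mathbb Z_4$.

Join $y\in P$ to $(l,c)$ if $y_l=c$. Join $z\in Q$ to $(l,c)$ if $c+z_l\in\{0,1\}$. Put
$$K(y,z)=\#\{l:\ y_l+z_l\in\{0,1\}\}.$$
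Join $y$ to $z$ in $G^+$ if $K$ is even, and in $G^-$ if $K$ is odd. There are no other edges. The features $x^P,x^Q$ are the indicators of $P$ and $Q$.

In both graphs, the common neighbours of $y$ and $z$ form a fraction $K/(12r)$ of all nodes. For uniform $(y,z)\in P\times Q$, we have $K\sim\mathrm{Bin}(r,1/2)$.

**Their cut distance.** The difference of the adjacency matrices is supported on $P\times Q$ and its transpose. There it equals $(-1)^K=\prod_l\chi(y_l+z_l)$, where $\chi=(-1,-1,1,1)$ on $\mathbb Z_4$. The normalized Fourier coefficients of $\chi$ have moduli $0,2^{-1/2},0,2^{-1/2}$. The kernel $(-1)^K$ therefore has operator norm $2^{-r/2}$ under the uniform measure, and the cut distance is less than $2^{-r/2}$.

**The network.** Let $\sigma\ge0$ satisfy AS1 and agree with ReLU outside $(-1,0)$. For $\beta\in\{0,1\}$, define
$$\begin{aligned}
F_1(i,j,l)&=\sigma(Y_{il}+Y_{jl}-1),& F_2(i,j,l)&=\sigma(Y_{ij}+x^P_i+x^Q_j-2),\\
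F_3&=\sigma(12\operatorname{avg}F_1-\tfrac12-\beta),& F_4&=\sigma(\operatorname{avg}F_2),\\
F_5&=\sigma(F_3+13F_4-13),&\Phi&=\operatorname{avg}\operatorname{avg}F_5.
\end{aligned}$$
This is a 3-IGN with four layers. On our graphs, $F_1=Y_{il}Y_{jl}$, $F_4=Y_{ij}x_i^Px_j^Q$ and $0\le F_3\le12$. Hence $F_5=F_3F_4$. With $Z=K-r/2$,
$$\Phi_d(G^+,x)-\Phi_d(G^-,x)=\tfrac19\,\mathbb E\big[(-1)^K\sigma(Z/r-\beta)\big].\tag{2}$$

**ReLU.** Take $\beta=0$. The sum $\sum_t(-1)^t\binom rt(t-r/2)_+$ is the $r$-th forward difference of $(t-r/2)_+$ at $0$. The second difference of this function is the indicator of $t=r/2-1$. So (2) has absolute value
$$\frac{2^{-r}}{9r}\binom{r-2}{r/2-1}\ge c\,r^{-3/2}.$$

**A Lipschitz activation.** For each integer $g\ge1$, define $\rho(s)=\operatorname{dist}(s,\,2\cdot4^{-g}\mathbb Z)$ on the window $[2^{-g},2^{1-g}]$. Set $\rho=0$ outside $(0,1]$. The function $\rho$ vanishes at all window endpoints, so it is 1-Lipschitz.

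Take $\sigma(t)=t_++\rho(t+1)$ and $\beta=1$. Since $r/2$ is even, the expectation in (2) equals $\mathbb E[(-1)^Z\rho(Z/r)]$. We split it by windows.

- Windows $g>h$ contribute zero, because $Z/r\in2\cdot4^{-g}\mathbb Z$.
- Window $h$ contributes $-r^{-1}\,\mathbb P(Z\text{ odd},\ \sqrt r\le Z\le2\sqrt r)$. By the local de Moivre–Laplace theorem, this probability tends to $\frac12\mathbb P(2\le N(0,1)\le4)>0.011$.
- On window $h-j$ with $j\ge1$, we have $\rho\le4^j/r$ and $Z\ge2^j\sqrt r$. By Hoeffding's inequality, these windows contribute at most $r^{-1}\sum_{j\ge1}4^je^{-2\cdot4^j}<0.002/r$ in absolute value.

Thus (2) has absolute value at least $0.001/r$ for large $r$.

Finally, choose the least $r=4^h$ with $2^{-r/2}\le\delta$. Then $r\le8\log_2(1/\delta)$, which gives both bounds. They transfer to $\Phi_b$ by Theorem 5(c), since $n=3\cdot4^r$. ∎

### D.2 A Multiplier Norm

From here on, constants $C$ may depend on the network. They never depend on the graphon or the signal.

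For a bounded complex Borel kernel $D$, let
$$\|D\|_{\infty\to1}=\sup_{|h|\le1}\int\Big|\int D(s,t)h(t)\,dt\Big|\,ds.$$
For real $D$ we have $\|D\|_{\infty\to1}\le16\|D\|_\square$. To see this, write the outer absolute value as a second test function, and split each test function into four $[0,1]$-valued parts.

Let $f$ be a bounded complex Borel function of finitely many variables $u_1,u_2,\dots$, and let $a\ne b$. Fixing all other variables makes $f$ a kernel in $(u_a,u_b)$. Define $\|f\|_{a,b}$ as the least $M\in[\sup|f|,\infty]$ such that
$$\|fD\|_{\infty\to1}\le M\|D\|_{\infty\to1}$$
for every $D$ and every value of the other variables. Here $fD$ is the pointwise product. The following properties come directly from the definition, using Fubini's theorem for the last.

**(N1)** $\|\cdot\|_{a,b}$ is homogeneous, subadditive and submultiplicative, and $\|\operatorname{Re}f\|_{a,b}\le\|f\|_{a,b}$.

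**(N2)** If $f$ depends on at most one of $u_a,u_b$, then $\|f\|_{a,b}=\sup|f|$.

**(N3)** If $j\notin\{a,b\}$, then $\|\int f\,du_j\|_{a,b}\le\|f\|_{a,b}$.

**Lemma 1.** Let $F$ be an expression in which $\sigma$ is nested at most $t$ times. There is $C$ such that, for all $(W,X)$, $\mathbf i$, $H$, all $a\ne b$ and all integers $J\ge1$, some real Borel function $g$ of $(u_c)_{c\in I}$ satisfies
$$\sup|F_b[\mathbf i,H]-g|\le2^{-J},\qquad\|g\|_{a,b}\le\exp(C2^JJ^t).$$

**Proof.** We use induction on $F$. It suffices to reach error $C2^{-J}$, since shifting $J$ by a constant only changes $C$.

Atoms have norm at most 1 by (N2). In particular, the edge atom is constant because $H$ is fixed. Reindexing, masking and linear combinations preserve the claim.

*Averaging.* In (1), choose $j\notin I\cup\{a,b\}$. Each factor of $w_S$ depends on at most one of $u_a,u_b$, so $\|w_S\|_{a,b}\le1$. Substitute the approximants of $F_b[(\mathbf i,j),H+S]$ into (1). The error does not grow, because $\sum_Sw_S=1$. By (N1) and (N3), the norm grows by a factor of at most $2^k$.

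*Activation.* Suppose $f=F_b[\mathbf i,H]$ has approximants $f_1,\dots,f_J$ at levels $1,\dots,J$, with exponent $t$. We approximate $\sigma(f)$ with exponent $t+1$. All these functions take values in a fixed interval $[-R,R]$.

Extend $\sigma|_{[-R,R]}$ by reflection to a 1-Lipschitz function of period $4R$. By Fact E.4, it is within $C2^{-J}$ of a trigonometric polynomial
$$p(s)=\sum_\lambda c_\lambda e^{\mathrm i\lambda s}$$
with at most $C2^J$ terms, $|\lambda|\le C2^J$ and $|c_\lambda|\le C$. Thus $|\sigma(f)-p(f_J)|\le C2^{-J}$.

Fix $\lambda$. Put $f_0=0$ and $z_l=\lambda(f_l-f_{l-1})$. Then $e^{\mathrm i\lambda f_J}=\prod_{l=1}^Je^{\mathrm iz_l}$, and
$$|z_l|\le C_12^{J-l},\qquad\log(1+\|z_l\|_{a,b})\le C(J+2^lJ^t).$$
The increments of large norm are small pointwise, so they need few Taylor terms. Let
$$d_l=\lceil2eC_12^{J-l}\rceil+3J,\qquad E_l=\sum_{\nu<d_l}\frac{(\mathrm iz_l)^\nu}{\nu!}.$$
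Since $z_l$ is real,
$$|e^{\mathrm iz_l}-E_l|\le\frac{|z_l|^{d_l}}{d_l!}\le\Big(\frac{e|z_l|}{d_l}\Big)^{d_l}\le8^{-J}.$$
Consequently
$$\Big|e^{\mathrm i\lambda f_J}-\prod_lE_l\Big|\le(1+8^{-J})^J-1\le2J\,8^{-J}\le4^{-J}.$$
By (N1), $\|E_l\|_{a,b}\le(1+\|z_l\|_{a,b})^{d_l}$. Hence
$$\log\Big\|\prod_lE_l\Big\|_{a,b}\le C\sum_{l=1}^J(2^{J-l}+J)(J+2^lJ^t)\le C\big(J2^J+J^3+2^JJ^{t+1}\big)\le C2^JJ^{t+1}.$$

Take $g=\operatorname{Re}\sum_\lambda c_\lambda\prod_lE_l$, where $E_l$ depends on $\lambda$. Its distance from $\sigma(f)$ is at most $C2^{-J}+C2^J4^{-J}$. Its norm is at most $\exp(C2^JJ^{t+1})$. ∎

### D.3 Proof of Theorem 5

**Part (a).** The number $\Phi_b$ is invariant under measure-preserving relabeling. We may therefore assume $\|W-W'\|_\square+\|X-X'\|_1\le\delta$. Primes denote quantities computed from $(W',X')$. Put
$$\Delta(F)=\max_{\mathbf i,H}\int\big|F_b[\mathbf i,H]-F'_b[\mathbf i,H]\big|\,du.$$
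On atoms $\Delta\le\delta$. Reindexing, masking and $\sigma$ do not increase $\Delta$, and $\Delta(\sum c_sF_s)\le\sum|c_s|\Delta(F_s)$.

Let $\varepsilon>0$ and $N\ge1$ have the following property. For every expression $F$ averaged in $\Phi$, every function $F_S=F_b[(\mathbf i,j),H+S]$ in (1), and every $a\in I$, there is $g$ with $\sup|F_S-g|\le\varepsilon$ and $\|g\|_{a,j}\le N$.

The difference of the two versions of (1) is
$$\sum_S\int w'_S(F_S-F'_S)\,du_j+\sum_S\int(w_S-w'_S)F_S\,du_j.$$
The first sum has $L^1$ norm at most $2^k\Delta(F)$. For the second, telescope the product as in the counting lemma (Lovász, 2012):
$$w_S-w'_S=\sum_{a\in I}(W-W')(u_a,u_j)\,h_{S,a},$$
where $|h_{S,a}|\le1$ and $h_{S,a}$ does not depend on $u_a$.

In the term $(S,a)$, replacing $F_S$ by $g$ costs at most $\varepsilon$. For fixed values of the variables other than $u_a,u_j$,
$$\int\Big|\int(W-W')(u_a,u_j)\,g\,h_{S,a}\,du_j\Big|\,du_a\le N\|W-W'\|_{\infty\to1}\le16N\delta.$$
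Thus $\Delta(\operatorname{avg}F)\le2^k\Delta(F)+k2^k(\varepsilon+16N\delta)$. Induction over the expression gives
$$\Delta(\Phi)\le C(\varepsilon+N\delta).\tag{3}$$

By Lemma 1, we may take $\varepsilon=2^{-J}$ and $N=\exp(C_22^JJ^T)$ with $C_2\ge1$. Put $L=\log(1/\delta)$. Let $J$ be the largest integer with $C_22^JJ^T\le L/2$, so that $J\ge1$ for small $\delta$. Then $N\delta\le\sqrt\delta$ and $J\le\log_2L$. Maximality of $J$ gives $2^{-J}\le C(\log L)^T/L$. Substituting into (3) proves (a).

**Part (b).** When $k=2$, every average has order 0 or 1. Let $v(u)\in\mathbb R^D$ list the channels of $X(u)$ and the Bernoulli values at $u$ of all order-1 averages in $\Phi$. This vector is bounded by $C$.

The terms $(S,a)$ above arise only when $I=\{a\}$. By induction on the expression, $F_S=\psi(v(u_a),v(u_j))$, where $\psi$ is $C$-Lipschitz and bounded by $C$ on the range in question.

Partition the range of $v$ into at most $C\varepsilon^{-D}$ cells of diameter at most $\varepsilon/C$. Replace $v(u_a)$ by a fixed point of its cell. This changes $F_S$ by at most $\varepsilon$. The result is a sum over cells of an indicator in $u_a$ times a bounded function of $u_j$. By (N1) and (N2), we may take $N=C\varepsilon^{-D}$. Setting $\varepsilon=\delta^{1/(D+1)}$ in (3) proves (b) with $\alpha=1/(D+1)$.

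**Part (c).** Compute $F_b$ from $(W_G,X_G)$. Let $\eta(F)$ be the supremum of $|F_d(\mathbf i)-F_b[\mathbf i,G[I]](u)|$ over all $\mathbf i\in[n]^p$ and all $u$ with each $u_a$ in cell $a$. It vanishes on atoms and behaves like $\operatorname{err}$ in Appendix B under all operations except averaging.

In (1), split the integral according to the cell $l$ containing the new point. If $l\notin I$, rename the new index $l$. Then $w_S=1$ when $S$ is the neighbourhood of $l$ in $I$, and $w_S=0$ otherwise. The integrand is thus within $\eta(F)$ of $F_d(\mathbf i,l)$.

The cells $l\in I$ have total length at most $k/n$. An averaging in layer $t$ therefore increases $\eta$ by at most $2kB^{t-1}/n$. The recursion of Appendix B gives $\eta(\Phi)\le2k^2TB^T/n$. ∎

## E Third-party Results

**Fact E.1 (symmetrization and Khintchine's inequality).** If $Z_1,\dots,Z_N$ are independent with $|Z_j|\le M$, then $\|\sum_j(Z_j-\mathbb EZ_j)\|_{L^q}\le2M\sqrt{qN}$ for all $q\ge2$.

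**Fact E.2 (Latała, 2005, applied to each triangle).** Let $E$ be a symmetric $n\times n$ matrix with zero diagonal and independent centered entries in $[-1,1]$ above the diagonal. Then $\mathbb E\|E\|_{\rm op}\le C\sqrt n$ for an absolute constant $C$.

**Fact E.3 (Gao et al., 2015, Hölder exponent 1).** Let $W$ be as in Corollary 1(c). The least squares block estimator with $\lceil\sqrt n\rceil$ classes and zero diagonal satisfies $\mathbb E\|\widehat W-W_{n\times n}\|^2\le C\log n/n$, where $C$ depends only on the Lipschitz constant.

**Fact E.4 (Jackson's theorem).** A 1-Lipschitz function of period $\ell$ is uniformly within $C\ell/N$ of a real trigonometric polynomial of period $\ell$ and degree at most $N$, for an absolute constant $C$.
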